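\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}

\title{Harmonic Retrieval of Non-circular Signals up to the Identifiability Limit:\\ Nearly $2N^2/3$ Sources from $N$ Sensors in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many uncorrelated strictly non-circular sources with unknown phases can be retrieved from the covariance and pseudo-covariance of $N$ sensors. The answer is $(2/3+o(1))N^2$, and it can be approached in polynomial time. For every $\varepsilon>0$ and all large $N$, we construct a sparse linear array and an algorithm that recover almost every configuration of up to $(2/3-\varepsilon)N^2$ sources from exact second-order statistics, in $O_\varepsilon(N^6)$ arithmetic operations. No linear compression allows a constant larger than $2/3$. By comparison, convex Toeplitz-Hankel reconstruction fails on an open set of configurations beyond $N(N+1)/2$ sources, whatever the array. The algorithm applies to any array whose sum and difference co-arrays consist of boundedly many segments. It interpolates differential equations for the generating functions of the lags, and reads the sources off a scaling symmetry of these equations. For circular sources, it likewise approaches the limit $N^2/2$.
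\end{abstract}

\section{Introduction}
A strictly non-circular (NC) source, such as a BPSK or PAM signal, contributes to the pseudo-covariance of an array as well as to its covariance. NC-MUSIC \cite{Charge,Abeida} and NC-ESPRIT \cite{Haardt} use this to double the number of sources that a uniform array can resolve. Sparse arrays give a different gain: through the difference co-array, $N$ sensors resolve on the order of $N^2$ uncorrelated sources \cite{Pal,LiuCRB}. Zhang \emph{et al.}\ \cite{Zhang} proposed low-rank Toeplitz-Hankel covariance reconstruction (LRTHCR) to obtain both gains together. Their method completes the augmented covariance matrix from compressed data and then applies an NC subspace algorithm. It leaves open how many sources the compressed data determine, and whether that many can be retrieved efficiently.

Existing methods do not answer these questions. Many array designs splice the sum and difference co-arrays into one long virtual array \cite{Gupta,CGSA,SECNA}. The spliced lags are samples of a single exponential sum only when the NC phases vanish or have a common value that can be compensated. Sparse Bayesian learning accommodates distinct phases \cite{Shen}, but we know of no guarantee on the number of sources it recovers. Co-array MUSIC uses only the central hole-free part of the difference co-array, which limits it to about $0.411N^2$ sources \cite{Leech}. Pencil methods that stack the Hankel matrices of several segments \cite{Gapped} need fewer sources than the longest segment has samples. LRTHCR meets a barrier at $N(N+1)/2$ sources, as shown in Section~\ref{sec:limits}. Counting real unknowns and real measurements suggests instead a limit of $2N^2/3$. We know of no earlier polynomial-time method proved to go beyond $N(N+1)/2$ sources with unknown phases.

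We prove that this count can be approached in polynomial time. If the difference and sum co-arrays supply $D$ and $S$ lags in boundedly many segments, our algorithm retrieves nearly $(D+2S)/3$ generic sources, even when this far exceeds the length of every segment (Theorem~\ref{thm:general}). We construct such arrays with $D\approx N^2$ and $S\approx N^2/2$, which gives $(2/3-\varepsilon)N^2$ sources (Theorem~\ref{thm:main}). A matching converse holds for every compression matrix (Theorem~\ref{thm:converse}). With unknown phases, non-circularity therefore raises the capacity of $N$ sensors by the factor $4/3$.

Several ingredients come from other fields. Interpolating an auxiliary polynomial is the method of Guruswami and Sudan \cite{GS}. Letting it depend on unobserved derivatives is the idea by which Brakensiek \emph{et al.}\ \cite{BCPZZ} list decode Reed-Solomon codes up to capacity; see also \cite{Jeronimo,HKS}. Our weighting of the derivatives is modeled on Demailly's count of jet differentials \cite{Demailly}, and Lemma~\ref{lem:rigid} is in the spirit of the Grauert-M\"ulich theorem \cite{OSS}. In list decoding there is one unknown function, so one differential equation suffices. Here there are several unknown functions, coupled by a quadratic condition at unknown poles. The new steps are a count that makes full use of this condition, and a way to extract the sources without solving the differential equations or assuming that they are independent.

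\textit{Notations:} $(\cdot)^T$, $(\cdot)^*$ and $(\cdot)^H$ denote transpose, conjugate and conjugate transpose. An interval is a set of consecutive integers, and $A\pm B=\{a\pm b:a\in A,b\in B\}$. The field of rational functions is $\C(z)$, and $\vartheta=z\,d/dz$. The order of a rational function at $\infty$ is minus its degree. For a complex vector space $\cV$, we write $\cV[z]$, $\cV[z^{\pm1}]$ and $\cV(z)$ for its extensions with polynomial, Laurent polynomial and rational coefficients. An operation is an exact arithmetic operation, conjugation or zero test in $\C$.

\section{Signal Model}
We use the model of \cite{Zhang}. Each snapshot has the form
\begin{equation}
 \bm y=\bm J\sum_{k=1}^K s_k\exp(j\phi_k)\,\bm a(f_k)+\bm n,\qquad \bm a(f)=[\exp(j2\pi nf)]_{n=0}^{M-1}.
\end{equation}
The amplitudes $s_k$ are real, zero-mean and uncorrelated, with powers $r_k>0$. The noise $\bm n$ is circular and independent of the sources, with an unknown diagonal covariance. Except in Theorem~\ref{thm:converse}, $\bm J$ selects the $N$ entries indexed by an array $\Omega\subset\{0,\dots,M-1\}$.

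Put $z_k=\exp(j2\pi f_k)$, $w_k=\exp(j2\phi_k)$ and $\theta=(r_k,w_k,z_k)_{k=1}^K$. ``Almost every $\theta$'' refers to Lebesgue measure on the powers, phases and frequencies. Define the lag sequences
\begin{equation}\label{eq:lags}
 h[n]=\sum_k r_kw_kz_k^n,\qquad g[n]=\sum_k r_kw_k^{-1}z_k^n,\qquad t[n]=\sum_k r_kz_k^n .
\end{equation}
The off-diagonal entries of $\bm R_y=\mathbb E\{\bm y\bm y^H\}$ give $t[n]$ for nonzero $n\in\Omega-\Omega$. The entries of $\bm C_y=\mathbb E\{\bm y\bm y^T\}$ give $h[n]$ and $g[-n]=h[n]^*$ for $n\in\Omega+\Omega$.

Fix sets $\mathbb D\subset(\Omega-\Omega)\setminus\{0\}$ and $\mathbb S\subset\Omega+\Omega$ of sizes $D$ and $S$, each a union of at most $p$ intervals. We regard $t$ as known on $\mathbb D$, $h$ on $\mathbb S$, and $g$ on $-\mathbb S$. The number of known lags is $P=D+2S$. From them we want to compute
\begin{equation}
 Q(z)=\prod_{k=1}^K(1-z_kz),
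\end{equation}
whose roots give the frequencies.

\section{Proposed Method}
The method has three stages. We lift the problem to a space of differential polynomials, compute the elements of this space that the known lags force to vanish, and extract $Q$ from their span. The last subsection designs the array.

\subsection{Lifting with Hidden Derivatives}
Consider the generating functions
\begin{equation}
 h(z)=\sum_k\frac{r_kw_k}{1-z_kz},\qquad g(z)=\sum_k\frac{r_kw_k^{-1}}{1-z_kz},\qquad t(z)=\sum_k\frac{r_k}{1-z_kz}.
\end{equation}
Each $x\in\{h,g,t\}$ expands as $\sum_{n\ge0}x[n]z^n$ at $0$ and as $-\sum_{n<0}x[n]z^n$ at $\infty$. Strict non-circularity makes the double poles of $hg-t^2$ cancel. Hence
\begin{equation}\label{eq:five}
 Q,\quad Qh,\quad Qg,\quad Qt,\quad Q(hg-t^2)\quad\text{are all polynomials.}
\end{equation}

All known lags lie in $[-2M,2M-1]$. For each $x$, split the unknown lags in $[0,2M-1]$ and in $[-2M,-1]$ into maximal intervals, called \emph{gaps}. These form the families $\Gamma_x^+$ and $\Gamma_x^-$, respectively. Let $\Gamma_x=\Gamma_x^+\cup\Gamma_x^-$, and let $\Gamma$ be the disjoint union of the three $\Gamma_x$. Then
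\begin{equation}\label{eq:gaps}
 |\Gamma|\le3(p+2),\qquad \sum_{\gamma\in\Gamma}|\gamma|=12M-P .
\end{equation}
For $\gamma\in\Gamma_x$ put $W_\gamma(z)=\sum_{n\in\gamma}x[n]z^n$. The unknown functions form the vector $X=(h,g,t,(W_\gamma)_{\gamma\in\Gamma})$, whose index set we call $\cI$.

Introduce indeterminates $x_i$ for $x\in\cI$ and $i\ge0$, which stand for $\vartheta^ix$. We call these the $x$-variables. Further indeterminates $e_i$ stand for the derivatives of a common denominator. Let $\partial$ be the derivation that raises the subscript of each indeterminate by one. Following \eqref{eq:five}, define the \emph{symbols}
\begin{equation}
 E_i=e_i,\quad H_i=\partial^i(e_0h_0),\quad G_i=\partial^i(e_0g_0),\quad T_i=\partial^i(e_0t_0),\quad U_i=\partial^i\big(e_0(h_0g_0-t_0^2)\big),\quad W_{\gamma,i}.
\end{equation}
A \emph{word} is a product of symbols. It is homogeneous in three gradings: the degree in the $e_i$ ($e$-degree), the total degree in the $x$-variables ($x$-degree), and the sum of the subscripts $i$ (order). Let
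\begin{equation}
 \cV=\operatorname{span}\{\text{words of $e$-degree $s$, $x$-degree at most $d$, and order at most $m$}\}.
\end{equation}
The integers $s,d,m$ will be constants, independent of $M$ and $K$. The following invertible substitutions fix the $e_i$ and preserve $\cV$.
\begin{itemize}
\item[(V1)] Translations $x_i\mapsto x_i+\xi_{x,i}$, with scalars extended to any $\C$-algebra containing the $\xi_{x,i}$. Indeed, by Leibniz' rule, $H_i\mapsto H_i+\sum_l\binom il\xi_{h,i-l}E_l$, similarly for $G_i$ and $T_i$, and
\[
 U_i\mapsto U_i+\sum_l\binom il\big(\xi_{g,i-l}H_l+\xi_{h,i-l}G_l-2\xi_{t,i-l}T_l+\xi'_{i-l}E_l\big),
\]
where $\xi'_i=\sum_l\binom il(\xi_{h,l}\xi_{g,i-l}-\xi_{t,l}\xi_{t,i-l})$.
\item[(V2)] Shears $x_i\mapsto x_i+\sum_\gamma c_{x,\gamma}W_{\gamma,i}$ for $x\in\{h,g,t\}$, with constants $c_{x,\gamma}$. The same formulas apply, and all three gradings are preserved.
\item[(V3)] Scalings of the variables of $h$, $g$, $t$ by $\mu_1\mu_2$, $\mu_1/\mu_2$, $\mu_1$, respectively, where $\mu_1,\mu_2\ne0$. The variables of a gap in $\Gamma_x$ are scaled like those of $x$.
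\item[(V4)] The map $x_i\mapsto\sum_l\binom il x_l$ for all $x\in\cI$. It acts by the same formula on $H_i,G_i,T_i$, and sends $U_i$ to $\sum_l\binom il2^{i-l}U_l$.
\end{itemize}
For $Z\in\C(z)^{\cI}$, let $\tau_Z$ be the translation $x_i\mapsto x_i+\vartheta^iZ_x$ of $\cV(z)$. Then $\tau_Z\tau_{Z'}=\tau_{Z+Z'}$.

\subsection{Interpolation via Order Constraints}
At $0$ and at $\infty$ we use the following local variables and weights, where $x\in\{h,g,t\}$:
\[
\begin{array}{c|ccc}
 \text{variable at }0 & e_i & W_{\gamma,i} & x_i-\sum_{\gamma\in\Gamma_x^+}W_{\gamma,i}\\
 \text{weight} & 0 & \min\gamma & 2M\\[2pt]\hline
 \text{variable at }\infty & e_i & W_{\gamma,i} & x_i+\sum_{\gamma\in\Gamma_x^-}W_{\gamma,i}\\
 \text{weight} & 0 & -\max\gamma & 2M
\end{array}
\]
The weight of a monomial is the sum of the weights of its factors. For monomials occurring in $\cV$ it lies in $[-2Md,2Md]$. Given $F\in\cV(z)$ and $a\in\{0,\infty\}$, expand $F$ in the local variables at $a$. Define $v_a(F)$ as the minimum, over all monomials, of the weight plus the order of the coefficient at $a$.

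Let $X^+$ have the entries $\sum x[n]z^n$, summed over the known lags $n\ge0$, and let $X^-$ have the entries $-\sum x[n]z^n$, summed over the known lags $n<0$. The gap entries of both vectors are zero. Every local coordinate of $X-X^+$ has order at $0$ at least equal to its weight, and $\vartheta$ does not lower that order. Thus $\tau_{X-X^+}$ preserves $v_0$. The same holds at $\infty$, so
\begin{equation}\label{eq:computable}
 v_0(\tau_XF)=v_0(\tau_{X^+}F),\qquad v_\infty(\tau_XF)=v_\infty(\tau_{X^-}F).
\end{equation}
For an integer $\nu\ge0$, define
\begin{equation}\label{eq:A}
 \cA_\nu=\{F\in\cV[z^{\pm1}]:\ v_0(\tau_{X^+}F)\ge\nu,\ v_\infty(\tau_{X^-}F)\ge0\},\qquad \cW_\nu=\operatorname{span}_{\C(z)}\cA_\nu .
\end{equation}
The entries of $X^\pm$ are polynomials in $z^{\pm1}$, respectively. It follows that the exponents of $z$ in any $F\in\cA_\nu$ lie in $[-2Md,2Md]$. Hence $\cA_\nu$ is the null space of an $O(M)\times O(M)$ matrix built from the known lags.

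\subsection{Harmonic Retrieval}\label{sec:alg}
Given $\varepsilon\in(0,1)$, put $\delta=\varepsilon/(4|\Gamma|+9)$, and take the constants $s,d,m,\Lambda$ from Lemma~\ref{lem:count} below. Set $\kappa=d+m$ and
\begin{equation}
 \nu_i=\big\lfloor\Lambda P-(4|\Gamma|+5)\delta\Lambda M\big\rfloor-2\kappa i,\qquad i=0,\dots,\dim\cV .
\end{equation}
\begin{enumerate}
\item Compute the spaces $\cW_{\nu_i}$. Take the first $i$ with $\cW_{\nu_i}=\cW_{\nu_{i+1}}$, and call this space $\cW$.
\item Find all $\xi=(\xi_{x,i})_{x\in\cI,\,0\le i\le m}$ with entries in $\C(z)$ such that
\begin{equation}\label{eq:euler}
 \sum_{x,i}(x_i-\xi_{x,i})\frac{\partial F}{\partial x_i}\in\cW\qquad\text{for all }F\in\cW .
\end{equation}
This is a linear system of bounded size over $\C(z)$. Its solutions are the centers of dilations that preserve $\cW$.
\item For some $x\in\{h,g,t\}$, find a nonzero form $\ell(\xi)=c\,\xi_{x,0}+\sum_{\gamma\in\Gamma_x}c_\gamma\xi_{W_\gamma,0}$, with complex coefficients, that takes a single value $R(z)$ on all these solutions. Use any fixed rule to choose among such forms.
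\item If $c\ne0$, output the reduced denominator of $R$, with powers of $z$ removed and constant term one. If $c=0$, then for each $\gamma$ with $c_\gamma\ne0$ and each $n\in\gamma$, set $x[n]$ equal to the coefficient of $z^n$ in $R/c_\gamma$. Declare these lags known, update $P$, $\Gamma$ and the constants, and return to Step~1.
\end{enumerate}
The algorithm needs neither $K$ nor the noise variances.

\subsection{Array Design}
To make $P$ close to $2N^2$, almost all sums and differences of sensor positions must be distinct. They must also fill a bounded number of intervals. The two requirements are compatible.

\begin{lemma}\label{lem:array}
For every $\varepsilon>0$ there are $p$ and $C_\varepsilon$ with the following property. For all large $N$, some array of $N$ sensors with $M\le C_\varepsilon N^2$ admits sets $\mathbb D$ and $\mathbb S$, each a union of at most $p$ intervals, with $D=2S\ge(1-\varepsilon)N^2$.
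\end{lemma}
\begin{proof}
We use cyclotomic integers with unit differences, as in \cite{Lenstra}, and combine a modular construction with a coarse one, as in \cite{Leech}. Let $q$ be an odd prime, $\zeta$ a primitive $q$-th root of unity, and $b=q-1$. Identify $\Z[\zeta]$ with $\Z^b$. The numbers $u_i=(1-\zeta^i)/(1-\zeta)$, $0\le i<q$, have pairwise differences that are units. Define $L_i:\Z^b\to\Z^{2b}$ by $L_iv=(v,u_iv)$. Then $L_{il}=[L_i\ L_l]$ is unimodular for $i\ne l$. Let $B(\rho)=\Z^b\cap[-\rho,\rho]^b$ and $\pi_n(v)=\sum_{c=0}^{2b-1}v_cn^c$. The constants $C_1,C_2,\dots$ below depend only on $q$.

\emph{Fine scale.} Put $n_0=n^{2b}$, and let $Y$ be the shift $(v_0,\dots,v_{2b-1})\mapsto(0,v_0,\dots,v_{2b-2})$. Then $\pi_n\circ(nI-Y)\equiv0\pmod{n_0}$. With $Y_{il}=L_{il}^{-1}YL_{il}$, the surjection $\pi_nL_{il}:\Z^{2b}\to\Z/n_0\Z$ therefore vanishes on $(nI-Y_{il})\Z^{2b}$. Modulo this lattice, every integer vector is congruent to one in $(nI-Y_{il})[-\frac12,\frac12]^{2b}$, whose entries are at most $n/2+C_1$ in modulus. So the sets
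\[
 A_i'=\pi_nL_iB(n/2+C_1)\subset[-C_2n_0,C_2n_0]
\]
have the property that $A_i'+A_l'$ meets every residue class modulo $n_0$ whenever $i\ne l$.

\emph{Coarse scale.} Fix an integer $\rho$ and put $n_1=(2\rho+1)^b$. Choose $n'$, independently of $n$, so that $\pi_{n'}$ is injective on each $L_{il}(B(\rho)\times B(\rho))$. Let $A_i''=\pi_{n'}L_iB(\rho)$. Then $|A_i''+A_l''|=n_1^2$. Adding $1$ to an element of this sum corresponds to translating the box $B(\rho)\times B(\rho)$ by $L_{il}^{-1}(1,0,\dots,0)^T$. Hence $A_i''+A_l''$ has at most $C_3n_1^2/\rho$ maximal intervals.

\emph{Assembly.} Let $A_i=A_i'+n_0A_i''$, a symmetric set. If $[a,a']\subset A_i''+A_l''$, then $A_i+A_l=A_i-A_l$ contains $[n_0(a+2C_2),n_0(a'-2C_2)]$. Thus it contains at most $n_1^2$ disjoint intervals of total size at least $(1-C_4/\rho)n_0n_1^2$. Take
\[
 \Omega=\bigcup_{i=0}^{q-1}(A_i+2^i\Delta),\qquad \Delta=1+4\max_i\max A_i .
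\]
The sums $2^i+2^l$ with $i<l$ are distinct, and the differences $2^i-2^l$ with $i\ne l$ are distinct and nonzero. The corresponding translates of our intervals are therefore disjoint within each co-array. This gives $p=q^2n_1^2$, $M=O_{q,\rho}(n_0)$, and
\[
 D=2S\ge q(q-1)(1-C_4/\rho)\,n^{2b}n_1^2,\qquad |\Omega|\le qn_1(n+2C_1+1)^b .
\]
Choose the largest $n$ for which the last bound is at most $N$, and put any remaining sensors at unused positions. Then $D\ge(1-1/q)(1-C_4/\rho)(1-o(1))N^2$. It suffices to take $q$ large and then $\rho$ large.
\end{proof}

\section{Performance Guarantee}
\begin{theorem}\label{thm:general}
Fix $\varepsilon\in(0,1)$ and $p$, and let $M\ge M_0(\varepsilon,p)$. If
\begin{equation}\label{eq:K}
 1\le K\le\frac{D+2S}{3}-\varepsilon M,
\end{equation}
then for almost every $\theta$ the algorithm of Section~\ref{sec:alg} outputs $Q$ in $O_{\varepsilon,p}(M^3)$ operations. A variant that uses only $\bm R_y$ does the same for $1\le K\le D/2-\varepsilon M$.
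\end{theorem}

\begin{theorem}\label{thm:main}
For every $\varepsilon>0$ and all large $N$, there is a linear array with $N$ sensors and aperture $O_\varepsilon(N^2)$ with the following property. For each $K\le(2/3-\varepsilon)N^2$ and almost every $\theta$, the polynomial $Q$ can be computed from $\bm R_y$ and $\bm C_y$ in $O_\varepsilon(N^6)$ operations. For $K\le(1/2-\varepsilon)N^2$, the matrix $\bm R_y$ suffices, so this case also covers circular sources.
\end{theorem}

Theorem~\ref{thm:main} follows from Lemma~\ref{lem:array} and Theorem~\ref{thm:general}, the latter applied with $\varepsilon/(3C_\varepsilon)$ in place of $\varepsilon$. To prove Theorem~\ref{thm:general}, we first show that $\cW$ is nonzero and vanishes at $X$. We then show that $\cW$ is a translate, by $X$, of a space that does not depend on the sources.

\subsection{Counting the Words}
Given $\Lambda$ and $\delta$, call a word \emph{balanced} if its total degree in the variables $h_i,g_i,t_i$ is within $\delta\Lambda$ of $3\Lambda$, and its degree in the variables of each gap is within $\delta\Lambda$ of $\Lambda$.

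\begin{lemma}\label{lem:count}
Given $|\Gamma|$ and $\delta\in(0,1)$, there are a real $\Lambda\ge1/\delta$ and integers $s\le(3+\delta)\Lambda$, $d\ge1$ and $m$ such that $\cV\neq0$ and the balanced words of $\cV$ span a subspace of codimension at most $\dim\cV/(8d)$.
\end{lemma}
\begin{proof}
\emph{A basis.} Differentiating $H_0G_0-T_0^2-E_0U_0=0$ gives the relations
\begin{equation}\label{eq:rel}
 \sum_{i=0}^n\binom ni\big(H_iG_{n-i}-T_iT_{n-i}-E_iU_{n-i}\big)=0,\qquad n\ge0 .
\end{equation}
Fix any bound on $n$ and on the subscripts, and regard the symbols for the moment as indeterminates. Assign the cost $i^2$ to $H_i$ and $G_i$, $i^2+1$ to $T_i$, $(i-\frac12)^2$ to $E_i$, and $(i+\frac12)^2$ to $U_i$. Every term of the $n$-th relation costs at least $n^2/2$. Equality holds only for $H_iG_i$ if $n=2i$, and only for $E_{i+1}U_i$ if $n=2i+1$. These are therefore the leading terms in a graded monomial order that ranks cheaper monomials higher. They are pairwise coprime, so the relations form a Gr\"obner basis by Buchberger's criterion \cite{CLO}. Hence the quotient ring has a basis of \emph{standard} words, namely those divisible by no $H_iG_i$ and no $E_{i+1}U_i$.

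There are no further relations among the actual symbols. Indeed, $E_0$ occurs in no leading term, so it is not a zero divisor in the quotient. Once it is inverted, \eqref{eq:rel} just expresses each $U_n$ through the other symbols. Those are algebraically independent, because $H_i$ equals $e_0h_i$ plus terms with lower subscripts of $h$, and likewise for $G_i$ and $T_i$. The relations are homogeneous in our three gradings. Thus the standard words of $e$-degree $s$, $x$-degree at most $d$ and order at most $m$ form a basis of $\cV$.

\emph{A random word.} For $\lambda\in(0,1)$ and $\beta>0$, draw a standard word of arbitrary degrees and order with probability proportional to
\begin{equation}\label{eq:gibbs}
 \lambda^{(e\text{-degree})+(x\text{-degree})}\exp(-\text{order}/\beta).
\end{equation}
A symbol with subscript $i$ contributes the factor $\lambda^c\exp(-i/\beta)$. Here $c=1$ for $E$ and $W_\gamma$, $c=2$ for $H,G,T$, and $c=3$ for $U$. These factors are below one and summable, so the distribution exists. The exponents in the blocks
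\[
 \{E_0\},\quad\{T_i\},\quad\{W_{\gamma,i}\},\quad\{H_i,G_i\},\quad\{E_{i+1},U_i\}
\]
are independent from block to block. An unpaired symbol with factor $a$ has mean exponent $a/(1-a)$. A pair with factors $a,a'$ has normalizing sum $(1-aa')/((1-a)(1-a'))$, so its first symbol has mean exponent $a/(1-a)-aa'/(1-aa')$.

Put $\Lambda_c=-\ln(1-\lambda^c)$, and note that $\Lambda_1-\ln4\le\Lambda_c\le\Lambda_1$ for $1\le c\le4$. Divide the expected number of factors of a given type by $\beta$, and let $\beta\to\infty$. The resulting Riemann sum tends to $\Lambda_c$ for an unpaired type. It tends to $\Lambda_c-\Lambda_4/2$ for a paired type, since the values of $c$ add up to $4$ in both kinds of pair. Set $\Lambda=\Lambda_1\beta$. For large $\beta$, the expected number of factors is then
\[
 \Lambda+O(\beta)\ \text{ for $T$ and each $W_\gamma$},\qquad \Lambda/2+O(\beta)\ \text{ for each of }E,H,G,U,
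\]
with absolute implied constants. The $e$-degree counts each of $E,H,G,T,U$ once. The degree in $h,g,t$ counts $H,G,T$ once and $U$ twice. Both have mean $3\Lambda+O(\beta)$. Fix $\lambda$ so close to $1$ that all these $O(\beta)$ terms are at most $\delta\Lambda/2$. From now on, constants may depend on $\lambda$, $\delta$ and $|\Gamma|$.

\emph{Concentration.} Each of the degrees above is a sum of independent nonnegative block contributions $Z$. The exponent of a symbol with subscript $i$ is at least $l$ with probability at most $(\lambda\exp(-i/\beta))^l$. Hence $\sum_Z\mathbb E\{Z^2\exp(\eta_0Z)\}=O(\beta)$ for some $\eta_0>0$. The logarithm of the centered moment generating function at $\eta$ is therefore $O(\eta^2\beta)$ for $|\eta|\le\eta_0$. By Chernoff's bound, the word is balanced and has $e$-degree at most $(3+\delta)\Lambda$, except with probability $O(\exp(-c_1\beta))$ for some $c_1>0$.

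The order has mean $O(\beta^2)$. By Markov's inequality and pigeonholing, some triple $(s,d,m)$ of $e$-degree, $x$-degree and order has probability at least $c_2\beta^{-4}$, with $c_2>0$, $s\le(3+\delta)\Lambda$ and $1\le d=O(\beta)$. Use this triple to define $\cV$. All standard words with this triple have the same probability $\pi$, so $\dim\cV\ge c_2\beta^{-4}/\pi$. By \eqref{eq:gibbs}, every standard word in $\cV$ has probability at least $\pi$. So at most $O(\exp(-c_1\beta))/\pi$ of them are unbalanced. Taking $\beta$ large proves the lemma.
\end{proof}

\subsection{Existence and Rigidity of the Interpolants}
We now let $\theta$ range over $\Theta=(\C\setminus\{0\})^{3K}$, with the known lags defined by \eqref{eq:lags}. We assume that $K\le P/3-\varepsilon M$ and that $M$ is large in terms of $\varepsilon$ and $|\Gamma|$.

\begin{lemma}\label{lem:exist}
Suppose the $z_k$ are distinct. Then $\cA_{\nu_0}\ne0$. Moreover, for every $i\le\dim\cV$ and $F\in\cA_{\nu_i}$, the polynomial $\tau_XF$ vanishes when all $x$-variables are set to zero.
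\end{lemma}
\begin{proof}
For $a\in\{0,\infty\}$, let $\cV_a$ be the span of the balanced words of $\cV$, with the local variables at $a$ substituted for the original ones. By (V2) and Lemma~\ref{lem:count}, it is a subspace of $\cV$ of codimension at most $\dim\cV/(8d)$. All monomials of such a word have the same weight. Let $\omega_a$ be the least weight that occurs. Every variable has weight at most $2M$ in modulus, so balancedness and \eqref{eq:gaps} give
\begin{equation}\label{eq:omega}
 \omega_0+\omega_\infty\ge\Lambda\Big(12M-\sum_\gamma(\max\gamma-\min\gamma)\Big)-4(|\Gamma|+1)\delta\Lambda M\ge\Lambda P-4(|\Gamma|+1)\delta\Lambda M .
\end{equation}
Consider $F\in\cV[z]$ of degree at most $M$ in $z$. Then $\tau_{X^+}F$ is a polynomial in $z$, and $z^{-M}\tau_{X^-}F$ is a polynomial in $z^{-1}$. Require their first $4Md$ coefficients to lie in $\cV_0$ and $\cV_\infty$, respectively. These are at most $M\dim\cV$ linear conditions on $(M+1)\dim\cV$ unknowns, so a nonzero solution $F$ exists. The later coefficients have valuation at least $4Md-2Md\ge\omega_a$, counting their powers of $z$. Thus $v_0(\tau_{X^+}F)\ge\omega_0$ and $v_\infty(\tau_{X^-}F)\ge\omega_\infty-M$. Since $M\le\delta\Lambda M$, \eqref{eq:omega} shows that $z^{\omega_\infty-M}F\in\cA_{\nu_0}$.

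For the second claim, $K\le4M$ gives $sK\le\Lambda P-3\varepsilon\Lambda M+4\delta\Lambda M$. By the choice of $\delta$, we have $\nu_0-sK\ge2\varepsilon\Lambda M-1$. Hence $\nu_i>s(K+m)$ for all $i\le\dim\cV$ once $M$ is large.

Let $F\in\cA_{\nu_i}$, and let $F_0$ be the part of $\tau_XF$ that is free of $x$-variables. It is a form of degree $s$ in $e_0,\dots,e_m$. By \eqref{eq:computable}, its coefficients have order at least $\nu_i$ at $0$ and degree at most $0$. Take a polynomial $\varphi$ of degree at most $m$, and substitute $e_l=\vartheta^l(\varphi Q)$ in $F_0$. The result has order at least $\nu_i$ at $0$ and degree at most $s(K+m)$. It also equals $F$ evaluated at these $e_l$ and at $x_l=\vartheta^lX_x$. Under that evaluation every symbol becomes a Laurent polynomial, by \eqref{eq:five}. The result is thus a Laurent polynomial whose order exceeds its degree, so it is zero. At any point with $zQ(z)\ne0$, the values $\vartheta^l(\varphi Q)$, $l\le m$, can be prescribed freely through $\varphi$. Therefore $F_0=0$.
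\end{proof}

The nonzero spaces $\cW_{\nu_i}$ increase with $i$, and there are $\dim\cV+1$ of them. So Step~1 succeeds. Each $\cA_{\nu_i}$ is the null space of a matrix of Laurent polynomials in $\theta$, and hence generically has a basis that is rational in $\theta$. There is therefore a nonempty Zariski-open set $\cU\subset\Theta$ on which the $z_k$ are distinct and every $\dim\cW_{\nu_i}$ is constant. On $\cU$, Step~1 always selects the same level $\nu$, and $\cW=\cW_\nu=\cW_{\nu-2\kappa}$.

\begin{lemma}\label{lem:rigid}
The space $\cG=\tau_X\cW$ is the same for all $\theta\in\cU$. It has a basis that does not depend on $z$, and it is invariant under (V3) and (V4).
\end{lemma}
\begin{proof}
By \eqref{eq:computable}, for any level $\nu'$ the space $\cG_{\nu'}(\theta)=\tau_X\cW_{\nu'}$ is spanned by those $B\in\cV(z)$ that satisfy
\begin{equation}\label{eq:B}
 v_0(B)\ge\nu',\qquad v_\infty(B)\ge0,\qquad\tau_{-X}B\in\cV[z^{\pm1}].
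\end{equation}
Only the last condition involves the sources. It is unchanged if Laurent polynomials are added to the entries of $X$.

\emph{Changing one source.} Let $\theta,\theta'\in\cU$ differ only in the $k$-th source, and let $B$ satisfy \eqref{eq:B} for $\theta$ at level $\nu$. Away from $0$ and $\infty$, the entries of $X-X'$ have at most simple poles, located at $1/z_k$ and $1/z_k'$. So $\tau_{-X'}B=\tau_{X-X'}\tau_{-X}B$ has poles of order at most $d+m=\kappa$ at these points, and no others in $\C\setminus\{0\}$. It follows that
\[
 \Big(1-\frac1{z_kz}\Big)^{\kappa}\Big(1-\frac1{z_k'z}\Big)^{\kappa}B
\]
satisfies \eqref{eq:B} for $\theta'$ at level $\nu-2\kappa$. Hence $\cG_\nu(\theta)\subset\cG_{\nu-2\kappa}(\theta')=\cG_\nu(\theta')$, and equality follows by symmetry.

Now fix any $\theta\in\cU$, and replace its sources one at a time by those of some $\theta''$. The requirement that all intermediate points lie in $\cU$ is a Zariski-open condition on $\theta''$, and it holds for $\theta''=\theta$. Since $\Theta$ is irreducible, any two points of $\cU$ can be joined in this way to a common $\theta''$. Thus $\cG$ does not depend on $\theta$.

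\emph{Symmetries.} Each automorphism of $\Theta$ maps some point of $\cU$ into $\cU$. We use three kinds.

The map $(r_k,w_k)\mapsto(\mu_1r_k,\mu_2w_k)$ scales $X$ as in (V3), and (V3) preserves $v_0$ and $v_\infty$. So $\cG$ is invariant under (V3). In particular, it is graded by $x$-degree.

The map $z_k\mapsto\mu z_k$ replaces $X(z)$ by $X(\mu z)$. The substitution $z\mapsto\mu z$ commutes with $\vartheta$ and preserves both valuations, so it preserves $\cG$. The reduced echelon basis of $\cG$ is then fixed by every such substitution, and hence is constant in $z$.

Finally, let $\theta'$ arise from $\theta$ by $r_k\mapsto r_k/z_k$, with both points in $\cU$. Then $X'-zX$ has Laurent polynomial entries. Let $\Sigma$ be the substitution $x_i\mapsto z\sum_l\binom ilx_l$, which preserves $\cV[z^{\pm1}]$. Since $\vartheta^i(zf)=z\sum_l\binom il\vartheta^lf$, we have $\tau_{-X}\Sigma=\Sigma\tau_{-zX}$. The weights do not depend on the subscripts, so $\Sigma$ does not lower $v_0$, and it lowers $v_\infty$ by at most $d$. If $B$ satisfies \eqref{eq:B} for $\theta'$ at level $\nu$, then $z^{-d}\Sigma B$ satisfies it for $\theta$ at level $\nu-d\ge\nu-2\kappa$. Thus $\Sigma\cG\subset\cG$. On each graded piece, $\Sigma$ is (V4) multiplied by a power of $z$. So $\cG$ is invariant under (V4).
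\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}
Let $\theta\in\cU$. Write $\nabla_\xi=\sum_{x,i}\xi_{x,i}\,\partial/\partial x_i$, and let $\cS$ be the space of complex vectors $\xi$ with $\nabla_\xi\cG\subset\cG$. Since $\cG$ has a constant basis, the vectors over $\C(z)$ with this property form $\cS(z)$. Since $\cG$ is graded, it is preserved by the Euler operator $\sum x_i\,\partial/\partial x_i$. Applying $\tau_X$ to \eqref{eq:euler} now shows that the solution set in Step~2 is exactly
\begin{equation}\label{eq:solutions}
 (\vartheta^iX_x)_{x,i}+\cS(z).
\end{equation}

The subspace $\cS$ is proper. Otherwise $\cG$ would be closed under all partial derivatives in the $x$-variables. Differentiating a nonzero element would then give a nonzero element free of these variables, contrary to Lemma~\ref{lem:exist}. So the space $\cS^\perp$ of linear forms vanishing on $\cS$ is nonzero.

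If an invertible linear substitution $L$ preserves $\cG$, then $L\cS=\cS$, because $\nabla_\xi(B\circ L)=(\nabla_{L\xi}B)\circ L$. Hence $\cS^\perp$ is invariant under (V3) and (V4). Take a form in $\cS^\perp$ whose highest subscript is $i\ge1$. Applying (V4) and subtracting the original gives a nonzero form with highest subscript $i-1$. By repetition, $\cS^\perp$ contains a nonzero form with all subscripts zero. The three scaling characters in (V3) are distinct, so the parts of this form belonging to $h$, $g$ and $t$, each with its own gaps, also lie in $\cS^\perp$. Thus Step~3 succeeds, and by \eqref{eq:solutions},
\[
 R(z)=c\,x(z)+\sum_{\gamma\in\Gamma_x}c_\gamma W_\gamma(z).
\]
If $c\ne0$, the poles of $R$ in $\C\setminus\{0\}$ are simple and are exactly the points $1/z_k$. The output is then $Q$. If $c=0$, Step~4 fills at least one gap correctly, because the gaps in $\Gamma_x$ are disjoint. Which gaps are filled depends only on $\cS$, and hence not on $\theta\in\cU$. The next round has fewer gaps and a larger $P$, so the same argument applies to it.

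After at most $|\Gamma|+1$ rounds, the algorithm outputs $Q$ for all $\theta$ in a finite intersection of nonempty Zariski-open sets. A nonzero Laurent polynomial in $\theta$ is a nonzero analytic function of the powers, phases and frequencies. So this intersection contains almost every physical $\theta$.

The numbers $|\Gamma|$, $\dim\cV$, $s$, $d$, $m$ and $\Lambda$ are bounded in terms of $\varepsilon$ and $p$. Each null space \eqref{eq:A} costs $O(M^3)$ operations. Selecting a $\C(z)$-basis among its $O(M)$ generators takes $O(M)$ determinants of bounded size with entries of degree $O(M)$, at a cost of $O(M^2)$ each. Steps~2--4 cost $O(M^2)$.

For the variant, delete $h$, $g$, their gaps, and the symbols $H,G,U$. Then $P=D$ and $\sum_\gamma|\gamma|=4M-D$. In Lemma~\ref{lem:count} there are no relations, and both $E$ and $T$ are unpaired. The lemma thus holds with $s\le(2+\delta)\Lambda$, and with $\Lambda$ in place of $3\Lambda$ in the definition of a balanced word. Inequality \eqref{eq:omega} holds with $4M$ in place of $12M$. For $K\le D/2-\varepsilon M$ we get $\nu_0-sK\ge\varepsilon\Lambda M-1$. The rest of the proof is unchanged. \hfill$\square$

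\begin{remark}
The method also gives a consistent estimator. For a fixed array and fixed $K$, each zero test concerns a rational function of $\theta$, so the algorithm follows one and the same branch for almost every $\theta$. This branch can be recorded by a run on random synthetic sources. It expresses the coefficients of $Q$ as rational functions of the lags that are regular at almost every true value. Evaluate these functions at the sample lags of $L$ independent, identically distributed snapshots with finite fourth moments. Since the roots of $Q$ are simple, the frequency errors are $O_P(L^{-1/2})$.
\end{remark}

\begin{remark}
The theorems concern generic sources and count exact arithmetic operations. We do not bound the condition number, and hence the constant in Remark~1. The constants produced by Lemma~\ref{lem:count} grow extremely fast as $\varepsilon\to0$, so the algorithm is not proposed for arrays of practical size.
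\end{remark}

\section{Identifiability Limit and Comparison}\label{sec:limits}
For any $\bm J\in\C^{N\times M}$, put $\bm b(f)=\bm J\bm a(f)$. Let $\bar D$ and $\bar S$ be the dimensions of the complex function spaces spanned by the entries of $\bm b\bm b^H$ and of $\bm b\bm b^T$. Then $\bar D\le N^2$ and $\bar S\le N(N+1)/2$. For an array, $\bar D=|\Omega-\Omega|$ and $\bar S=|\Omega+\Omega|$. The first space is closed under conjugation, so it has a real basis $\bm\alpha(f)\in\mathbb R^{\bar D}$. Let $\bm\beta(f)\in\C^{\bar S}$ list a basis of the second. When the noise covariance is known, $(\bm R_y,\bm C_y)$ is equivalent to
\[
 \Psi_K(\theta)=\sum_{k=1}^Kr_k\bm\psi(f_k,\phi_k),\qquad \bm\psi(f,\phi)=\big(\bm\alpha(f),\exp(j2\phi)\bm\beta(f)\big).
\]
The vectors $\bm\psi(f,\phi)$ span $\mathbb R^{\bar D}\times\C^{\bar S}$ over $\mathbb R$.

We use a standard fact. If an analytic curve spans a real or complex space of dimension $n$, its values and first derivatives at $K$ generic points span a space of dimension $\min\{n,2K\}$. This follows by induction on $K$, by passing to the quotient by the previous span: a curve that is everywhere parallel to its derivative lies in a line.

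\begin{theorem}\label{thm:converse}
Let $\bm J$ be arbitrary, and suppose that
\begin{equation}\label{eq:limit}
 K\ge1+\max\Big\{\frac{\bar D}2,\frac{\bar D+2\bar S}3\Big\}.
\end{equation}
Then through almost every $\theta$ passes a curve along which $\bm R_y$ and $\bm C_y$ are constant but the frequencies are not, even with the noise covariance fixed. In particular, this holds for every $\bm J$ when $K\ge1+(2N^2+N)/3$.
\end{theorem}
\begin{proof}
A dimension count alone would allow the ambiguity to lie in the powers and phases. We rule this out by the argument behind Terracini's lemma.

Call $K$ \emph{regular} if, at generic $\theta$, every vector in the kernel of the Jacobian of $\Psi_K$ has zero frequency components. This is a condition on ranks of analytic matrices, so it holds almost everywhere or fails almost everywhere. If it fails, the constant rank theorem gives the required curve. It remains to show that a regular $K$ violates \eqref{eq:limit}.

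If $K$ is regular, so is $K'=K-1$. The generic range $\mathcal T$ of the Jacobian of $\Psi_{K'}$ is a proper subspace, since it does not contain $\partial_f\bm\psi(f_K,\phi_K)$. If this Jacobian is injective, then $3K'<\bar D+2\bar S$ and we are done.

Otherwise, take a nonzero kernel vector. One of its phase components is nonzero. If not, $K'$ generic vectors $\bm\psi(f_k,\phi_k)$ would be dependent, and so would span the whole space. By symmetry among the sources, for each $k$ some kernel vector has a nonzero $\phi_k$-component. Along the local fiber of $\Psi_{K'}$, the frequencies are therefore constant while each $\phi_k$ takes infinitely many values. The range $\mathcal T$ is constant along this fiber, being the tangent space of the local image at a fixed point. It thus contains $\bm\psi(f_k,\phi)$ and $\partial_f\bm\psi(f_k,\phi)$ for infinitely many $\phi$. Hence it contains $(\bm\alpha(f_k),0)$, $(\bm\alpha'(f_k),0)$, and all complex multiples of $(0,\bm\beta(f_k))$ and $(0,\bm\beta'(f_k))$, for every $k\le K'$. As $\mathcal T$ is proper, the fact above gives $2K'<\max\{\bar D,\bar S\}$. This also violates \eqref{eq:limit}.
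\end{proof}

For co-arrays with boundedly many segments, Theorems~\ref{thm:general} and~\ref{thm:converse} show that the maximum in \eqref{eq:limit} is, up to $\varepsilon M+O(1)$, both the identifiability limit and the polynomial-time limit. The same proof with $\bar S=0$ gives the limit $\bar D/2\le N^2/2$ for circular sources.

We next compare with LRTHCR \cite{Zhang} in its most favorable setting, with exact statistics and no noise. There it minimizes the trace of a positive semidefinite matrix $\left[\begin{smallmatrix}\bm T&\bm H\\ \bm H^*&\bm T^*\end{smallmatrix}\right]$, with $\bm T$ Hermitian Toeplitz and $\bm H$ Hankel, subject to $\bm J\bm T\bm J^H=\bm R_y$ and $\bm J\bm H\bm J^T=\bm C_y$.

\begin{proposition}
Let $\Omega$ be any array, and suppose that $K>\bar S$ and $K\ge\bar D/2$. Both conditions hold if $K>N(N+1)/2$. For a nonempty open set of $\theta$, the LRTHCR program has a positive definite minimizer, which has no noise subspace.
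\end{proposition}
\begin{proof}
Choose generic frequencies. Then the vectors $\bm\alpha(f_k)$ and $\bm\alpha'(f_k)$ span $\mathbb R^{\bar D}$, and any $\bar S$ of the $\bm\beta(f_k)$ form a basis. So $\sum_kc_k\bm\beta(f_k)=0$ for some $c_k$ that are all nonzero. Define $\theta_0$ by $r_kw_k=c_k$. At $\theta_0$ we have $\bm C_y=\bm0$, and the map from powers and frequencies to $\sum_kr_k\bm\alpha(f_k)$ is a submersion.

Hence there is $\eta>0$ such that, for all $\theta$ near $\theta_0$, the matrix $\bm R_y-\eta\bm I$ is also the covariance of $K$ sources with positive powers. Adding $\eta\bm I$ to their uncompressed covariance gives a Toeplitz matrix $\bm T\succeq\eta\bm I$ that fits $\bm R_y$. Let $\bm H$ agree with $\bm C_y$ on the lags in $\Omega+\Omega$ and vanish on the others. Its spectral norm is below $\eta$ near $\theta_0$, so the augmented matrix is feasible and positive definite. It is a minimizer, because all feasible matrices have trace $2M\,t[0]$.
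\end{proof}

For example, take the nested array $\{1,\dots,n\}\cup(n+1)\{1,\dots,n\}$ with $N=2n$ \cite{Pal}. Its difference co-array is an interval of $N^2/2+O(N)$ lags. Its sum co-array consists of an interval of $N^2/4+O(N)$ lags and $O(N)$ further points. The leading terms of the thresholds are as follows.
\begin{center}
\begin{tabular}{l|cc}
 & nested array & best array\\\hline
 identifiability limit, circular sources & $N^2/4$ & $N^2/2$\\
 LRTHCR fails on an open set beyond & $N^2/4$ & $N^2/2$\\
 proposed method, NC sources & $(1/3-\varepsilon)N^2$ & $(2/3-\varepsilon)N^2$\\
 identifiability limit, NC sources & $N^2/3$ & $2N^2/3$
\end{tabular}
\end{center}

\section{Conclusion}
The second-order statistics of $N$ sensors determine at most about $2N^2/3$ generic strictly NC sources with unknown phases. A sparse linear array and a polynomial-time algorithm come arbitrarily close to this limit. Neither unknown phases nor a bounded number of long co-array holes prevent efficient retrieval up to the parameter count. It remains open to bound the conditioning of the method and to reach comparable gains with small liftings.

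\end{document}
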